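\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\qed}{\hfill $\square$}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Lower Bounds for Inexact Feasible Interior Point Methods
       with Multiple Correctors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study feasible primal-dual interior point methods for convex quadratic
programming which make $k$ inexact Newton solves per iteration, with arbitrary
right-hand sides and relative residual $\delta$, and move along any linear
combination of the resulting primal-dual directions. Suppose the residual is
measured in the infinity norm and the iterates stay in a symmetric
neighbourhood of the central path. We construct a linear program with $n$
variables on which worst-case residuals force every such method to take
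$\delta^k n \ln(1/\eps)$ iterations to reduce the duality gap by the factor
$\eps$. The bound holds up to a factor polylogarithmic in $n$ and
$\ln(1/\eps)$, provided that $\delta^k\sqrt{n}$ exceeds such a factor. It is
nearly attained: from a central starting point, plain iterative refinement
needs ${\cal O}((\sqrt{n}+\delta^k n)\ln(1/\eps))$ iterations. The constants
depend on the neighbourhood and on $1-\delta$. For the Euclidean norm, fixed
$k$ and $\delta$ and large $n$, we show that worst-case residuals force
$\Omega(\sqrt{n}\ln(1/\eps))$ iterations on every problem, whether or not a
neighbourhood is used.
\end{abstract}

\noindent {\it Keywords:}
Inexact Newton Method, Interior Point Algorithms, Multiple Centrality
Correctors, Iterative Refinement, Lower Complexity Bounds.

\parindent 0pt \parskip 8pt

\section{Introduction}
\label{Intro}

An interior point method (IPM) which relies on an iterative linear solver
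needs a rule for stopping that solver. The classical rule \cite{DES} accepts
a direction once its residual $r$ and the right-hand side $\xi$ satisfy
$\|r\|_p\le\delta\|\xi\|_p$. Gondzio \cite{G13} analysed this test for
feasible IPMs applied to convex quadratic programs with $n$ variables. He
proved that a short-step method with $p=2$ and $\delta=0.3$ needs
${\cal O}(\sqrt{n}\ln(1/\eps))$ iterations, and that a long-step method with
$p=\infty$ and $\delta=0.05$, operating in a symmetric neighbourhood of the
central path, needs ${\cal O}(n\ln(1/\eps))$ iterations.

The better of these two bounds has since been obtained for several other
inexact methods. Schork and Gondzio \cite{SG} treated potential reduction and
Dexter et al.\ \cite{DCAD} treated a predictor-corrector scheme.
Mohammadisiahroudi et al.\ \cite{MFWT} and Wu et al.\ \cite{WMAYT}
reformulated the Newton system so that inexact solutions preserve feasibility
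automatically. All these analyses control the error in Euclidean norms.

It is natural to hope that the factor $n$ for the infinity norm comes only
from the simplicity of the algorithm in \cite{G13}, which computes one
direction per iteration. Many IPMs solve several systems with the same matrix
and combine the results. Examples are Mehrotra's corrector \cite{Meh}, multiple
centrality correctors \cite{G96,CG} and power series directions \cite{MAR}.
With exact solves this is known to help: Ai and Zhang \cite{AZ} obtained
${\cal O}(\sqrt{n}\ln(1/\eps))$ iterations in a wide neighbourhood by combining
just two directions.

In this paper we show that a bounded number of correctors cannot do the same
under the infinity norm test with a fixed tolerance. We allow $k$ inexact
solves per iteration and leave the right-hand sides and the weights of the
directions completely free, except that each weight is common to the primal and
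dual spaces. Let $d$ be of order $\ln(n\ln(1/\eps))$, let the symmetric
neighbourhood be fixed and let $\delta$ be bounded away from one. If
$\delta^{2k}n\ge Ck^{10}d^3$ for a suitable constant $C$, then there are a
linear program, a central starting point and admissible residuals for which
every such method staying in the neighbourhood needs
\[
   \Omega\Big(\frac{\delta^k n}{k^6d^2}\,\ln(1/\eps)\Big)
\]
iterations (Theorem~\ref{ThmLower}). Conversely,
${\cal O}((\sqrt{n}+\delta^k n)\ln(1/\eps))$ iterations suffice from a central
starting point if the $k$ solves are spent on iterative refinement of a single
direction (Theorem~\ref{ThmUpper}). In this range, therefore, no choice of
correctors beats iterative refinement in the worst case by more than a
polylogarithmic factor. For fixed $k$ and $\delta$, halving the gap takes
$\Omega(n/\ln^2 n)$ iterations even in the one-sided wide neighbourhood. A much
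shorter argument (Theorem~\ref{ThmEuclid}) shows that, for fixed $k$ and
$\delta$ and worst-case residuals, the order $\sqrt{n}\ln(1/\eps)$ for the
Euclidean test cannot be improved on any problem with large $n$.

The earlier lower bounds known to us concern exact methods. Todd and Ye
\cite{TY} showed that a class of long-step algorithms may need
$\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza,
Nematollahi and Terlaky \cite{DNT} used redundant constraints to force many
sharp turns of the central path. Allamigeon et al.\ \cite{ABGJ,AGV} proved
bounds which are exponential in the dimension, on problems in which
$\ln(1/\eps)$ is exponential too. None of these bounds exceeds the order
$\sqrt{n}\ln(1/\eps)$. Moreover, with exact solves and free right-hand sides
one step can reach any strictly feasible point. Our bounds thus measure the
cost of inexactness itself.

The mechanism is as follows. In our example any progress creates a large
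second-order error in a small set of complementarity products. To repair it,
the method must use a right-hand side which is large on this set. The infinity
norm test then admits a proportional error in all the other components, and
this error disturbs the same small set again. The example combines two known
devices: repeated constraints, as in \cite{DNT}, and the folding construction
of Ben-Tal and Nemirovski \cite{BN} (see also Kaibel and Pashkovich
\cite{KP}), which we apply to a parabola. Our choice of residuals is related to
the worst-case inner residuals which G\"uttel and Nyman \cite{GN} constructed
for flexible GMRES in the Euclidean norm.

Section~\ref{Back} fixes the notation and the class of methods.
Section~\ref{Complexity} contains the proofs, first for the Euclidean norm and
then for the infinity norm. In Section~\ref{Prac} we discuss the consequences
for stopping criteria and the limits of the model, and
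Section~\ref{Conclusions} concludes the paper.

\section{Inexact methods with correctors: background}
\label{Back}

We use the notation of \cite{G13,Wright}. The primal and dual problems are
\begin{equation}
   \begin{array}{rlcrl}
   \min & c^Tx+\frac12x^TQx & \qquad & \max & b^Ty-\frac12x^TQx \\
   \mbox{s.t.} & Ax=b,\ x\ge0, & & \mbox{s.t.} & A^Ty+s-Qx=c,\ s\ge0,
   \end{array}
   \label{QP}
\end{equation}
where $x,s\in{\cal R}^n$, the matrix $A$ has full row rank and $Q$ is positive
semidefinite. The case $Q=0$ is a linear program (LP). Let ${\cal F}^0$ be the
set of feasible $(x,y,s)$ with $(x,s)>0$. We write $X={\rm diag}(x)$,
$S={\rm diag}(s)$, $e$ for the vector of ones and $\mu=x^Ts/n$, so that the
duality gap is $n\mu$. A point of ${\cal F}^0$ with $XSe=\mu e$ is called the
$\mu$-centre, and these points form the central path. For $\gamma\in(0,1)$ the
one-sided and the symmetric neighbourhoods of the central path are
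\begin{align*}
   N_{-\infty}(\gamma)&=\{(x,y,s)\in{\cal F}^0 \,|\,
        x_js_j\ge\gamma\mu\ \ \forall j\},\\
   N_S(\gamma)&=\{(x,y,s)\in{\cal F}^0 \,|\,
        \gamma\mu\le x_js_j\le\mu/\gamma\ \ \forall j\}.
\end{align*}

Given a point of ${\cal F}^0$ and $h\in{\cal R}^n$, let
$\Delta(h)=(\Delta x,\Delta y,\Delta s)$ be the unique solution of
\begin{equation}
  \left[\begin{array}{rcl} A&0&0\\ -Q&A^T&I\\ S&0&X\end{array}\right]
  \left[\begin{array}{c}\Delta x\\ \Delta y\\ \Delta s\end{array}\right]
  =\left[\begin{array}{c}0\\0\\h\end{array}\right].
  \label{Newton}
\end{equation}
Let $\delta\in(0,1)$ and $p\in\{2,\infty\}$. A {\it $(\delta,p)$-solver} is any
rule which, given a right-hand side $\xi$, returns a direction $\Delta(\xi+r)$
with
\begin{equation}
   \|r\|_p\le\delta\|\xi\|_p .
   \label{res}
\end{equation}
This is the error model of \cite{G13}. The residual may depend on the current
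point and on the earlier calls made at that point.

An iteration of a {\it $k$-solve method} consists of two stages.
\begin{enumerate}
\item The method calls the solver with at most $k$ right-hand sides
$\xi^1,\dots,\xi^k$ and receives the directions $\Delta(h^i)$, where
$h^i=\xi^i+r^i$.
\item It chooses real weights $\alpha_1,\dots,\alpha_k$ and moves to the point
\begin{equation}
   (\bar x,\bar y,\bar s)=(x,y,s)+\Delta(h),\qquad
   h=\alpha_1h^1+\dots+\alpha_kh^k,
   \label{step}
\end{equation}
which must belong to ${\cal F}^0$.
\end{enumerate}
Every choice may depend in any way on the problem data and on all the answers
received so far. Both algorithms in \cite{G13} are $1$-solve methods with
$\xi^1=\sigma\mu e-XSe$. The algorithm of \cite{AZ} is a $2$-solve method whose
neighbourhood is contained in some $N_{-\infty}(\gamma)$. Feasible versions of
the schemes in \cite{Meh,G96,CG,MAR} are $k$-solve methods when their primal
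and dual stepsizes are equal.

The solvers which we construct normalise $\xi^i$ and scale the answer back.
A zero right-hand side returns the zero direction, and extra calls may be given
zero weight. In the proofs of lower bounds we may therefore assume that there
are exactly $k$ calls and that $\|\xi^i\|_p=1$. A norm without a subscript is
Euclidean.

\section{Worst-case iteration bounds}
\label{Complexity}

We start with three identities valid for any step $\Delta(h)$. The first two
equations in (\ref{Newton}) give $\Delta x^T\Delta s=\Delta x^TQ\Delta x\ge0$,
and the third one gives
\begin{equation}
   \bar x_j\bar s_j=x_js_j+h_j+\Delta x_j\Delta s_j,\qquad
   \bar\mu=\mu+\frac{e^Th}{n}+\frac{\Delta x^TQ\Delta x}{n}.
   \label{new}
\end{equation}
By squaring $h_j=s_j\Delta x_j+x_j\Delta s_j$ we also obtain
\begin{equation}
   2\Delta x_j\Delta s_j=\frac{h_j^2}{x_js_j}
   -x_js_j\Big[\Big(\frac{\Delta x_j}{x_j}\Big)^2
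              +\Big(\frac{\Delta s_j}{s_j}\Big)^2\Big].
   \label{second}
\end{equation}

\subsection{Lower bound for the Euclidean norm}
\label{Euclid}

Under the Euclidean test the solver can put its whole error into two
components, and the positivity of $x$ and $s$ alone then limits the step.

\begin{teo}
\label{ThmEuclid}
Let $\delta\in(0,1)$, $k\ge1$ and $n\ge1024\,k(3/\delta)^{2k}$. For every
problem (\ref{QP}) there is a $(\delta,2)$-solver with which every $k$-solve
method, started anywhere in ${\cal F}^0$, needs at least
$\frac1{32}(\delta/3)^k\sqrt{n}\,\ln(1/\eps)$ iterations to reach
$\mu\le\eps\mu^0$, for any $\eps\in(0,1)$.
\end{teo}

{\bf Proof:}
At call $i$ consider the indices $j$ which satisfy
\[
   x_js_j\le4\mu\qquad\mbox{and}\qquad \sum_{l\le i}(\xi^l_j)^2\le4k/n .
\]
Each condition fails for fewer than $n/4$ indices. Since $n/2\ge2k$, the solver
can pick two such indices not yet picked in this iteration. It sets $r^i$ equal
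to $\delta/\sqrt2$ at one of them, to $-\delta/\sqrt2$ at the other and to zero
elsewhere.

Let $T_i=\sum_{l\ge i}|\alpha_l|$, with $T_{k+1}=0$. The residuals have
disjoint supports, so one of the two indices $j$ picked at call $i$ satisfies
\[
   h_j\le-\delta|\alpha_i|/\sqrt2+2\sqrt{k/n}\;T_1+T_{i+1}.
\]
On the other hand, $\Delta x_j>-x_j$ and $\Delta s_j>-s_j$ imply
$h_j>-2x_js_j\ge-8\mu$. With $R=8\mu+2\sqrt{k/n}\,T_1$ we obtain
$|\alpha_i|\le(\sqrt2/\delta)(T_{i+1}+R)$, and hence
$T_i+R\le(3/\delta)(T_{i+1}+R)$. It follows that
\[
   T_1\le(3/\delta)^kR\le8(3/\delta)^k\mu+T_1/2,
\]
that is, $T_1\le16(3/\delta)^k\mu$. Since $e^Tr^i=0$, we have
$e^Th\ge-\sqrt{n}\,T_1$, and (\ref{new}) gives $\bar\mu\ge(1-t)\mu$ with
$t=16(3/\delta)^k/\sqrt{n}\le1/2$. The inequality $\ln(1-t)\ge-2t$ completes
the proof.
\qed

\subsection{Lower bound for the infinity norm}
\label{Lower}

In this section we fix $\gamma,\delta\in(0,1)$, $\eps\in(0,1/2]$ and positive
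integers $k$ and $n$. We define
\begin{equation}
   D=\Big\lceil\frac{2k^2}{1-\delta^2}\Big\rceil,\qquad
   d=\big\lceil\log_2\big(n\ln(4n/\eps^2)\big)\big\rceil,\qquad g=2dD,
   \label{param}
\end{equation}
and we assume that
\begin{equation}
   \delta^{2k}n\ge4\cdot10^4\,g^3D^2/\gamma^5 .
   \label{size}
\end{equation}

We construct the solver first. Let $B_1,\dots,B_D$ be disjoint nonempty subsets
of $\{1,\dots,n\}$, and let $Mh\in{\cal R}^D$ be the vector of the averages of
$h$ over these sets. The solver will ensure that a combination of its answers
cannot be large in any component unless these averages are large too.

\begin{lem}
\label{LemSolver}
There is a $(\delta,\infty)$-solver such that, for any adaptively chosen
$\xi^1,\dots,\xi^k$, every linear combination $h$ of $h^1,\dots,h^k$ satisfies
\begin{equation}
   \|h\|_\infty\le4\delta^{-k}\|Mh\| .
   \label{spread}
\end{equation}
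\end{lem}

{\bf Proof:}
At call $i$ let $w=M\xi^i$, so that $\|w\|_\infty\le1$. The polytope
\[
   \{\zeta\in{\cal R}^D \,|\, \|\zeta-\delta^2w\|_\infty\le\delta,\ \
     \zeta^Tw=0,\ \ \zeta^TMh^l=0\mbox{ for }l<i\}
\]
contains the origin. Let $\zeta$ be one of its vertices. The solver sets $r^i$
equal to $\zeta_a-\delta^2w_a$ on $B_a$, for $a=1,\dots,D$, and to zero
elsewhere. Then (\ref{res}) holds and $Mh^i=(1-\delta^2)w+\zeta$.

The definition of the polytope involves at most $k$ equations, so at least
$D-k$ components of $\zeta-\delta^2w$ have modulus $\delta$. Therefore
\[
   \delta^2(D-k)\le\|\zeta-\delta^2w\|^2=\|\zeta\|^2+\delta^4\|w\|^2\le\delta^2D .
\]
Define $\nu_i>0$ by $\nu_i^2=D-\delta^2\|w\|^2$. Then
$\nu_i^2\ge(1-\delta^2)D\ge2k^2$, and the last display gives
\[
   \delta^2\nu_i^2\Big(1-\frac1{2k}\Big)\le\|\zeta\|^2\le\delta^2\nu_i^2 .
\]
Since $(1-\delta^2)\|w\|^2\le\nu_i^2$, we obtain
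$\|Mh^i\|^2=(1-\delta^2)^2\|w\|^2+\|\zeta\|^2\le\nu_i^2$. Moreover, $\zeta$ is
orthogonal to $Mh^1,\dots,Mh^{i-1}$ and $\zeta^TMh^i=\|\zeta\|^2$. Hence the
distance of $Mh^i$ from the span of these vectors is at least $\|\zeta\|$.

Consider the Gram matrix of the vectors $Mh^i/\nu_i$, $i=1,\dots,k$. Its trace
is at most $k$. Its determinant is the product of the squared distances of
these vectors from the spans of their predecessors, so it is at least
$\delta^{2k}(1-\frac1{2k})^k\ge\delta^{2k}/2$. For $k\ge2$ the
arithmetic-geometric mean inequality bounds the product of its $k-1$ largest
eigenvalues by $(k/(k-1))^{k-1}<3$. Thus for every $k\ge1$ its smallest
eigenvalue is at least $\delta^{2k}/6$. For $h=\sum_i\alpha_ih^i$ we use
$\nu_i^2\ge2k^2$ and $\|h^i\|_\infty\le2$ to conclude that
\[
   \|Mh\|^2\ge\frac{\delta^{2k}}{6}\sum_i\alpha_i^2\nu_i^2
   \ge\frac{\delta^{2k}}{3}\Big(\sum_i|\alpha_i|\Big)^2
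   \ge\frac{\delta^{2k}}{12}\|h\|_\infty^2 ,
\]
which implies (\ref{spread}).
\qed

Next we construct the linear program. Let $q=1+1/n$ and $\rho_i=q^{2^{d-i}}$
for $i=0,\dots,d$. Then $\rho_{i-1}=\rho_i^2$ and $\rho_d=q$, and
$\ln q\ge1/(2n)$ gives
\begin{equation}
   \rho_0^2\ge\exp(2^d/n)\ge4n/\eps^2 .
   \label{rho0}
\end{equation}
The LP consists of $D$ independent {\it blocks}. We describe one block in the
form of the dual problem in (\ref{QP}), with $Q=0$. Its variables are
$y_0,\dots,y_d$. With the abbreviations
\[
   z_0=1,\qquad z_i=\rho_iy_{i-1}+z_{i-1}/\rho_i-y_i\quad(i=1,\dots,d),
\]
which are affine functions of $y$, the block is
\begin{equation}
   \begin{array}{rl}
   \max & -y_0\\
   \mbox{s.t.} & y_i\le\rho_iy_{i-1},\quad y_i\le z_{i-1}/\rho_i
                 \qquad(i=1,\dots,d),\\
               & y_d\ge0\qquad\mbox{(repeated)}.
   \end{array}
   \label{block}
\end{equation}
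We call the first $2d$ inequalities the {\it folding constraints}. In block $a$
we denote their index set by $G_a$, and the index set of the copies of
$y_d\ge0$ by $B_a$. The set $G=G_1\cup\dots\cup G_D$ has $g$ elements. We
divide the other $n-g$ indices as evenly as possible among the sets $B_a$. By
(\ref{size}) we have $|B_a|\ge n/(2D)$.

Taking $y_0=1$ and each further $y_i$ equal to half of its smaller upper bound
gives a strictly feasible point of (\ref{block}). Every feasible point
satisfies $0\le y_i\le\rho_iy_{i-1}$ for $i\ge1$. Thus the feasible set
contains no line, so $A$ has full row rank. Also, all slacks are bounded by a
multiple of $1+y_0$, so $y_0-\mu\sum_j\ln s_j$ attains its minimum for every
$\mu>0$. The minimiser, with $x=\mu S^{-1}e$, is the $\mu$-centre.

We start from the $\mu^0$-centre, where $\mu^0=\eps/(4n)$. This value is only a
normalisation: multiplying $b$ by $1/\mu^0$ scales $x$, $\xi$ and $r$ by the
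same factor and gives an equivalent example with $\mu^0=1$.

The next lemma shows that both the primal and the dual feasible sets of a block
lie above a parabola. For the part $x$ of the primal vector which belongs to
block $a$ we define two linear functions,
\[
   \pi=c^Tx,\qquad v=\frac1{2q}\sum_{j\in B_a}x_j .
\]
The duality gap of the block is $x^Ts=c^Tx-b^Ty=\pi+y_0$.

\begin{lem}
\label{LemParabola}
Every dual feasible point of a block satisfies $y_0\ge y_d^2$. Every primal
feasible point of a block satisfies $\pi\ge v^2-\rho_0^{-2}$ if $v\le1$, and
$\pi\ge1/4$ if $v\ge1/2$.
\end{lem}

{\bf Proof:}
The two slacks at level $i$ are nonnegative. Their product is
$y_{i-1}z_{i-1}-y_iz_i$ and their sum is $z_i-y_i$. Together with $y_d\ge0$
this gives $y_0=y_0z_0\ge y_dz_d\ge y_d^2$.

Now let $t\in[1/\rho_0,1]$. Set $y_0=t^2$ and let each further $y_i$ be the
smaller of its two upper bounds, so that $z_i$ is the larger one. Then $y_i>0$
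and $y_iz_i=t^2$ for all $i$. We claim that $1\le z_i/y_i\le\rho_i^2$. This
holds for $i=0$. If $1\le z_{i-1}/y_{i-1}\le\rho_{i-1}^2=\rho_i^4$, then the
ratio of the two upper bounds at level $i$ lies in $[\rho_i^{-2},\rho_i^2]$,
which proves the claim for $i$. In particular $y_d\ge t/q$.

The gap between this dual point and any primal feasible $x$ is at least the
part of it contributed by $B_a$. Hence
\[
   \pi+t^2\ge2qv\,y_d\ge2vt .
\]
The two assertions about $\pi$ follow by taking $t=\max\{v,1/\rho_0\}$ and
$t=1/2$, respectively.
\qed

We will monitor the share of the gap held by the folding constraints,
\[
   V=\frac1\mu\sum_{j\in G}x_js_j .
\]
A point of $N_{-\infty}(\gamma)$ will be called {\it regular} if
\begin{equation}
   \eps\mu^0<\mu<\mu^0/\eps\qquad\mbox{and}\qquad V\le2g/\gamma .
   \label{regular}
\end{equation}
The starting point is regular and has $V=g$. By (\ref{rho0}), every regular
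point satisfies $\rho_0^{-2}<\mu<1/(4n)$. We measure the size of a step
$\Delta(h)$ on the folding constraints by the numbers $\omega_a,\omega\ge0$
given by
\[
   \omega_a^2=\sum_{j\in G_a}\Big[\Big(\frac{\Delta x_j}{x_j}\Big)^2
            +\Big(\frac{\Delta s_j}{s_j}\Big)^2\Big],\qquad
   \omega^2=\sum_{a=1}^D\omega_a^2 .
\]
Finally, we set
\begin{equation}
   \beta=6\sqrt{\frac{g}{\gamma n}},\qquad
   \chi=\frac{8gD\beta}{\gamma\delta^k}.
   \label{betachi}
\end{equation}
Since $\chi^2=2304\,g^3D^2/(\gamma^3\delta^{2k}n)$, assumption (\ref{size})
implies $\chi\le\gamma/4$.

We now show that a small average of $h$ over the repeated constraints already
causes a large relative movement in the folding constraints.

\begin{lem}
\label{LemLever}
At a regular point every $h\in{\cal R}^n$ satisfies
\begin{equation}
   \sum_{a=1}^D\Big|\sum_{j\in B_a}h_j\Big|\le\beta n\mu\,\omega .
   \label{lever}
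\end{equation}
\end{lem}

{\bf Proof:}
Consider block $a$ and write $u=y_d$,
\[
   U_a=\sum_{j\in B_a}x_js_j=2quv,\qquad W_a=\sum_{j\in G_a}x_js_j .
\]
We have $\pi+y_0=U_a+W_a\le n\mu<1/4$ and $y_0\ge0$, so
Lemma~\ref{LemParabola} gives $v<1/2$. By the same lemma, all three terms of
\[
   E=(y_0-u^2)+(\pi+\rho_0^{-2}-v^2)+(u-v)^2
\]
are nonnegative. Expanding them and using (\ref{regular}) and $g\ge2$ we get
\begin{equation}
   E=W_a+\rho_0^{-2}+\frac{U_a}{n+1}
    \le\frac{2g\mu}{\gamma}+2\mu\le\frac{3g\mu}{\gamma}.
   \label{Ebound}
\end{equation}
On the other hand $U_a\ge\gamma\mu|B_a|$, so
$uv\ge\gamma n\mu/(8D)\ge4E$ by (\ref{size}). Thus $(u-v)^2\le uv/4$. This
implies $1/2\le u/v\le2$, and therefore
\begin{equation}
   \min\{u^2,v^2\}\ge uv/2>E,\qquad (u+v)^2\le\tfrac{17}{4}\,uv .
   \label{uv}
\end{equation}

Let $\Delta u$ and $\Delta v$ be the changes of $u$ and $v$ along $\Delta(h)$.
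We claim that
\begin{equation}
   |\Delta u|\le\omega_a\sqrt{E},\qquad|\Delta v|\le\omega_a\sqrt{E}.
   \label{dudv}
\end{equation}
Suppose that the first inequality fails. By (\ref{uv}), a number $t$ slightly
larger than $\sqrt{E}/|\Delta u|$ satisfies $t\omega_a\le1$ and
$t|\Delta u|\le u$. Then both points $y\pm t\Delta y$ are feasible for
(\ref{block}). Averaging the two inequalities
$y_0\pm t\Delta y_0\ge(u\pm t\Delta u)^2$ gives $y_0-u^2\ge t^2(\Delta u)^2>E$,
a contradiction.

If the second inequality fails, we choose in the same way
$t>\sqrt{E}/|\Delta v|$ with $t\omega_a\le1$ and $t|\Delta v|\le v$. The
vectors $x\pm t\Delta x$ satisfy the primal equations and are nonnegative on
$G_a$. The columns and costs indexed by $B_a$ are identical, so we may replace
the components in $B_a$ by their average without changing the equations, $\pi$
or $v$. This gives two primal feasible points of the block with
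$v\pm t\Delta v\in[0,1]$. Lemma~\ref{LemParabola} and averaging yield
$\pi+\rho_0^{-2}-v^2\ge t^2(\Delta v)^2>E$, again a contradiction. This proves
(\ref{dudv}).

Summing the third equation of (\ref{Newton}) over $B_a$ gives
$\sum_{j\in B_a}h_j=2q(u\Delta v+v\Delta u)$. Using
(\ref{Ebound})--(\ref{dudv}) and $q\le1.05$ we obtain
\[
   \Big(\sum_{j\in B_a}h_j\Big)^2\le17q^2uv\,E\omega_a^2
   \le9U_aE\omega_a^2\le\frac{27g\mu}{\gamma}\,U_a\omega_a^2 .
\]
Since $\sum_aU_a\le n\mu$, the Cauchy-Schwarz inequality bounds the left-hand
side of (\ref{lever}) by $\sqrt{27gn/\gamma}\;\mu\omega\le\beta n\mu\omega$.
\qed

Lemmas~\ref{LemSolver} and~\ref{LemLever} together control a whole iteration.
The progress is at most linear in $\omega$. So is the amount by which the
method can raise $V$, and its coefficient is small, whereas the second-order
term lowers $V$ by a fixed multiple of $\omega^2$.

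\begin{lem}
\label{LemStep}
Let a $k$-solve method use the solver of Lemma~\ref{LemSolver} for the sets
$B_1,\dots,B_D$. Every iteration (\ref{step}) which starts at a regular point
satisfies
\begin{equation}
   |\ln(\bar\mu/\mu)|\le3\beta\omega\qquad\mbox{and}\qquad
   \bar V\le V+2\chi\omega-\frac\gamma4\,\omega^2 .
   \label{onestep}
\end{equation}
\end{lem}

{\bf Proof:}
From (\ref{lever}) and $|B_a|\ge n/(2D)$ we get
$\|Mh\|\le\|Mh\|_1\le2D\beta\mu\omega$. Then (\ref{spread}) gives
\begin{equation}
   \|h\|_\infty\le8D\beta\delta^{-k}\mu\omega\le\chi\mu\omega/g .
   \label{hinf}
\end{equation}
Let $\bar W=\sum_{j\in G}\bar x_j\bar s_j$. We substitute (\ref{second}) into
the first identity in (\ref{new}), sum over $G$ and use $x_js_j\ge\gamma\mu$,
(\ref{hinf}) and $\chi\le\gamma/4$:
\begin{equation}
   0<\frac{\bar W}{\mu}
    \le V+\chi\omega+\frac{\chi^2\omega^2}{2\gamma g}-\frac\gamma2\,\omega^2
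    \le V+\chi\omega-\frac\gamma4\,\omega^2 .
   \label{Wbar}
\end{equation}
In particular $\omega^2<8g/\gamma^2+\omega$. Hence $\omega\le4\sqrt{g}/\gamma$
and $2\beta\omega\le\chi\le1/4$.

Since $Q=0$, relations (\ref{new}), (\ref{lever}) and (\ref{hinf}) give
\[
   \Big|\frac{\bar\mu}{\mu}-1\Big|=\frac{|e^Th|}{n\mu}
   \le\Big(\beta+\frac\chi n\Big)\omega\le2\beta\omega\le\frac14 .
\]
This implies the first inequality in (\ref{onestep}) and also
$\mu/\bar\mu\le1+3\beta\omega$. By (\ref{Wbar}) we have
$\bar W/\mu\le V+\chi^2/\gamma\le8g/(3\gamma)$, and therefore
\[
   \bar V=\frac{\bar W}{\mu}\cdot\frac{\mu}{\bar\mu}
   \le\frac{\bar W}{\mu}+\frac{8g\beta}{\gamma}\,\omega
   \le\frac{\bar W}{\mu}+\chi\omega .
\]
Another use of (\ref{Wbar}) gives the second inequality in (\ref{onestep}).
\qed

Summing (\ref{onestep}) over the iterations yields the main result.

\begin{teo}
\label{ThmLower}
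Let $\gamma,\delta\in(0,1)$, $\eps\in(0,1/2]$, $k$ and $n$ satisfy
(\ref{size}), with $D$ and $g$ given by (\ref{param}). There are an LP with $n$
primal variables, a starting point on its central path and a
$(\delta,\infty)$-solver such that the following holds for every $k$-solve
method which uses this solver and reaches $\mu^L\le\eps\mu^0$ after $L$
iterations.
\begin{itemize}
\item[(a)] If the iterates belong to $N_S(\gamma)$, then
\[
   L\ge\frac{\gamma^3\,\delta^kn}{15000\,g^2D}\,\ln(1/\eps).
\]
\item[(b)] If the iterates belong to $N_{-\infty}(\gamma)$, then
\[
   L\ge\frac{\gamma^3\,\delta^{2k}n}{15000\,g^2D^2}.
\]
\end{itemize}
\end{teo}

{\bf Proof:}
We use the LP, the starting point and the solver constructed above. Iterate $L$
is not regular. Let $K\le L$ be the index of the first iterate which is not
regular, and let $\omega^{(l)}$ be the value of $\omega$ for the step from
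iterate $l$. Lemma~\ref{LemStep} applies for $l=0,\dots,K-1$.

Suppose first that $|\ln(\mu^K/\mu^0)|\ge\ln(1/\eps)$, and let
$T=\sum_{l<K}\omega^{(l)}$. By (\ref{onestep}) we have
$T\ge\ln(1/\eps)/(3\beta)$, and hence $\chi T\ge\frac83g\ln2\ge g$. Summing the
second inequality in (\ref{onestep}) and using the Cauchy-Schwarz inequality
gives
\[
   0<V^K\le g+2\chi T-\frac{\gamma T^2}{4K}\le3\chi T-\frac{\gamma T^2}{4K}.
\]
Therefore
\[
   K\ge\frac{\gamma T}{12\chi}\ge\frac{\gamma\ln(1/\eps)}{36\beta\chi}
    =\frac{\gamma^3\delta^kn}{10368\,g^2D}\,\ln(1/\eps).
\]
Since $10368/\ln2<15000$, this implies both stated bounds.

In the remaining case $V^K>2g/\gamma$. This cannot happen in $N_S(\gamma)$,
where $V\le g/\gamma$, so (a) is proved. For (b) we observe that
$V^K-V^0>g/\gamma$, while by (\ref{onestep}) one iteration increases $V$ by at
most $4\chi^2/\gamma$. Hence
\[
   K\ge\frac{g}{4\chi^2}=\frac{\gamma^3\delta^{2k}n}{9216\,g^2D^2},
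\]
which completes the proof.
\qed

\subsection{Upper bound for the infinity norm}
\label{Upper}

We now show that $\delta^kn$ is the right quantity in
Theorem~\ref{ThmLower}(a). Given a right-hand side $\xi$, iterative refinement
calls the solver with $\xi^1=\xi$ and $\xi^{i+1}=-r^i$ and adds up the $k$
answers. The result is a direction $\Delta(\xi+r)$ with
$\|r\|_\infty\le\eta\|\xi\|_\infty$, where $\eta=\delta^k$.

The analysis adapts the standard short-step argument \cite{Wright,G13}. The
change is that we keep the second-order error and the solver's error apart, and
measure them in the $1$-norm and the infinity norm, respectively. Set
\[
   \kappa=1+\eta\sqrt{n},\qquad
   \theta=\frac{(1-\gamma)(1-\eta)^2}{400\,\kappa^2},\qquad
   \theta'=\frac{6\eta\theta}{1-\eta},\qquad
   \sigma=1-\frac{\kappa\theta}{\sqrt{n}} .
\]
We say that a point of ${\cal F}^0$ is {\it close to the target} $\tau>0$ if
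\begin{equation}
   XSe=\tau e+f+f'\qquad\mbox{with}\quad\|f\|_1\le\theta\tau,\quad
   \|f'\|_\infty\le\theta'\tau .
   \label{close}
\end{equation}
We have $\theta+\theta'\le7(1-\gamma)/400$. Hence all products $x_js_j$ at such
a point lie in $[\tau/2,2\tau]$, and the ratio of any two of them is at least
$1-2(\theta+\theta')\ge\gamma$. In particular the point belongs to
$N_S(\gamma)$.

\begin{lem}
\label{LemUpper}
Let $(x,y,s)$ be close to the target $\tau$, let $\xi=\sigma\tau e-XSe$ and let
$\|r\|_\infty\le\eta\|\xi\|_\infty$. Then $(x,y,s)+\Delta(\xi+r)$ belongs to
${\cal F}^0$ and is close to the target $\sigma\tau$.
\end{lem}

{\bf Proof:}
Since $\kappa\le2\sqrt{n}$, we have $1-\sigma\le2\theta\le(1-\eta)/2$. Thus
$\|\xi\|_\infty\le(3\theta+\theta')\tau$ and
\begin{equation}
   \|r\|_\infty\le\eta(3\theta+\theta')\tau=\frac{1+\eta}{2}\,\theta'\tau
   \le\theta'\sigma\tau .
   \label{rbound}
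\end{equation}
For $h=\xi+r$ it follows that
\[
   \|h\|\le(\kappa\theta+\theta+2\sqrt{n}\,\theta')\tau
        \le\frac{13\kappa\theta}{1-\eta}\,\tau .
\]
Identity (\ref{second}) implies
$2|\Delta x_j\Delta s_j|\le h_j^2/(x_js_j)-2\Delta x_j\Delta s_j$. We sum over
$j$ and use $\Delta x^T\Delta s\ge0$ and $x_js_j\ge\tau/2$ to get
\begin{equation}
   \sum_{j=1}^n|\Delta x_j\Delta s_j|\le\frac{\|h\|^2}{\tau}
   \le\frac{169}{400}\,\theta\tau\le\theta\sigma\tau .
   \label{fbound}
\end{equation}
After a step of length $\alpha\in[0,1]$ the $j$th product equals
\[
   (1-\alpha)x_js_j+\alpha(\sigma\tau+r_j+\alpha\Delta x_j\Delta s_j).
\]
By (\ref{rbound}) and (\ref{fbound}) it is positive for all such $\alpha$, so
the full step stays in ${\cal F}^0$. For $\alpha=1$ we obtain (\ref{close})
with target $\sigma\tau$, $f_j=\Delta x_j\Delta s_j$ and $f'=r$.
\qed

\begin{teo}
\label{ThmUpper}
Let $\gamma,\delta,\eps\in(0,1)$ and $k\ge1$. There is a $k$-solve method
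which, for every problem (\ref{QP}), every starting point on the central path
and every $(\delta,\infty)$-solver, stays in $N_S(\gamma)$ and satisfies
$\mu^l\le\eps\mu^0$ for all
\[
   l\ge\frac{400\,(\sqrt{n}+\delta^kn)}{(1-\gamma)(1-\delta^k)^2}\,\ln(2/\eps).
\]
\end{teo}

{\bf Proof:}
The method takes the steps of Lemma~\ref{LemUpper}, computed by iterative
refinement. By induction, iterate $l$ is close to the target $\sigma^l\mu^0$.
Hence it belongs to $N_S(\gamma)$ and $\mu^l\le2\sigma^l\mu^0$. The right-hand
side in the statement equals $\ln(2/\eps)/(1-\sigma)$.
\qed

\section{Practical aspects of the bounds}
\label{Prac}

Theorems~\ref{ThmLower}(a) and~\ref{ThmUpper} tell us how accurate the linear
algebra must be if a method which starts on the central path and stays in a
fixed $N_S(\gamma)$ is to guarantee ${\cal O}(\sqrt{n}\ln(1/\eps))$ iterations
under the infinity norm test. For the necessary conditions below we take
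$\eps=1/2$, so that $d={\cal O}(\ln n)$.
\begin{itemize}
\item With one solve per iteration, a tolerance $\delta={\cal O}(n^{-1/2})$ is
sufficient and $\delta={\cal O}(n^{-1/2}\ln^2n)$ is necessary. Indeed, for the
lower bound we may assume $\delta\le1/2$, and then $D=3$. If
$\delta\ge n^{-1/2}\ln^2n$, condition (\ref{size}) holds for large $n$ and
gives $L=\Omega(\delta n/\ln^2n)$.
\item With a fixed tolerance $\delta$, the smallest sufficient number of solves
per iteration is
\[
   k=(1+o(1))\,\frac{\ln n}{2\ln(1/\delta)} .
\]
Indeed, $\delta^k\le n^{-1/2}$ is sufficient. If $\delta^k\ge n^{t-1/2}$ for a
fixed $t>0$, then $D$ and $g$ are polylogarithmic in $n$, condition
(\ref{size}) holds for large $n$, and $L\ge n^{1/2+t-o(1)}$.
\end{itemize}
Part (b) of Theorem~\ref{ThmLower} shows that a method can lose its complexity
bound when its solves become inexact. The method of Ai and Zhang \cite{AZ}
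halves the gap in ${\cal O}(\sqrt{n})$ exact iterations. Under the infinity
norm test with any fixed $\delta>0$ it needs $\Omega(n/\ln^2n)$ iterations in
the worst case, however its two stepsizes are chosen within its neighbourhood.

These statements describe what the test (\ref{res}) can guarantee. Our
residuals are adversarial, and we do not claim that a particular Krylov method
produces them. The example is not meant as a numerical benchmark either: it
depends on $\eps$, it contains repeated constraints, and the constants are
large. The bounds count iterations rather than calls of the solver. They do not
cover methods which use different primal and dual stepsizes, or which include
directions from earlier iterations in the combination (\ref{step}).

\section{Conclusions}
\label{Conclusions}

For a fixed tolerance and a bounded number of solves per iteration, the two
iteration bounds of \cite{G13} leave little room for improvement within the
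class of $k$-solve methods. The order $\sqrt{n}\ln(1/\eps)$ for the Euclidean
test is optimal. The order $n\ln(1/\eps)$ for the infinity norm test in the
symmetric neighbourhood is optimal up to a factor
${\cal O}(\ln^2(n\ln(1/\eps)))$, provided that (\ref{size}) holds. More
generally, under (\ref{size}), for fixed $\gamma$ and for $\delta$ bounded away
from one, the worst-case complexity from a central starting point in that
neighbourhood is $\delta^kn\ln(1/\eps)$ up to polylogarithmic factors, and
iterative refinement attains it. In the one-sided neighbourhood our lower bound
has $\delta^{2k}$ in place of $\delta^k$ and lacks the factor $\ln(1/\eps)$. We
do not know whether this difference is real, nor whether different primal and
dual stepsizes can overcome the lower bound for linear programs.

\end{document}
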